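# The Travel Cost of Batches in Level Set Estimation for Planar Matérn Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile sensor that maps a level set often plans its route one batch of measurements at a time. We determine how far it must travel when it may use only $R$ batches. The target function on the unit square is drawn from a known Matérn Gaussian process with smoothness $\nu>4/3$, the threshold and confidence level are fixed, and the accuracy $\epsilon$ tends to zero. If $|\Gamma|$ is the length of the true contour, then for $(\log\log(1/\epsilon))^6\le R\le 1/\epsilon$ the optimal travel length is

$$|\Gamma|\,\log_\nu\frac{\log(1/\epsilon)}{\log R}+O(1).$$

The lower bound holds for every policy, even with unlimited noiseless measurements, and an explicit algorithm attains it under noise. Bounded travel therefore requires polynomially many batches. For fixed $R$ and a contour of positive length, the optimal travel is of order $\epsilon^{-1/(\nu+\nu^2+\dots+\nu^R)}$, up to a factor $(\log(1/\epsilon))^{1/(2\nu)}$.

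## 1 Introduction

A vehicle that must find where a field exceeds a threshold pays both for measuring and for moving. Gotovos *et al.* [2013] studied this task for a boat that monitors algae in a planar transect of a lake. They modeled the field as a Gaussian process (GP) and bounded the number of measurements taken by their LSE algorithm.

To reduce movement, they proposed choosing measurements in batches and joining each batch by a short tour. With a Matérn prior and batches of 30 points, this shortened their route more than sixfold. Their theorems do not address distance, which leaves two questions open. How short can the route of a batch policy be? What does it cost to commit to a route before seeing the measurements along it?

We show that the cost is measured in *laps* of the contour. A sensor that has passed at distance $\rho$ from the contour knows its position only to within about $\rho^\nu$, so its next batch cannot be aimed more precisely than that. It must approach the contour through the distances $\rho,\rho^\nu,\rho^{\nu^2},\dots$ in separate batches. A sensor that replans very often can handle all of these distances in one pass. With $R$ batches, however, every distance below a fixed power of $1/R$ takes a lap of its own. We prove that this count is exact up to an additive constant, for Matérn priors with $\nu>4/3$ and $R\ge(\log\log(1/\epsilon))^6$.

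**Related work.** The sample bounds of Gotovos *et al.* [2013] have been refined in the Bayesian setting [Shekhar and Javidi, 2019] and in the linear and kernel settings [Mason *et al.*, 2022]. Bachoc *et al.* [2021] treat Hölder classes. These results do not concern distance.

Travel enters the selection rules of Hitz *et al.* [2014] and Bogunovic *et al.* [2016], and Jakkala *et al.* [2026] plan routes that meet a target posterior variance. Lipor *et al.* [2017] and Kearns *et al.* [2023] trade samples against distance when searching for a change point on a line. Closest to our question are Singh *et al.* [2006], who analyze the error and path length of a coarse-to-fine scheme with several passes, and Chen and Al Kontar [2024], who bound the travel of batch optimization through the worst-case length of a tour. We know of no earlier lower bound on the travel of all level set policies in terms of the number of batches.

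We use several known ideas. Doubly exponential schedules are standard in batched bandits [Perchet *et al.*, 2016; Li and Scarlett, 2022], where they control the number of batches. Here they control the number of laps, which may be far smaller. Following a curve by local fits goes back to continuation methods [Allgower and Georg, 1990] and, under noise, to Hall and Molchanov [2003]. Our variance bound is the local nondeterminism argument of Pitt [1978].

**Contributions.** For a known planar Matérn prior with $\nu>4/3$ and an explicit threshold:

- We prove a lower bound on the travel of every policy with $R$ batches, for all $R\ge1$.
- We give an algorithm, LAPS, that matches this bound up to an additive constant when $R\ge(\log\log(1/\epsilon))^6$.
- For smaller $R$, we match it up to a factor $O((\log(1/\epsilon))^{1/(2\nu)})$ when the contour has positive length. This determines the travel exponent for every fixed $R$.

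## 2 Background and Problem Statement

Let $D=[0,1]^2$ and $h\in\mathbb R$. The *contour* of $f$ is $\Gamma=\{x\in D: f(x)=h\}$, and $|\cdot|$ applied to a set denotes its length. An estimate $\hat H$ of the superlevel set is *$\epsilon$-accurate* if $f\ge h-\epsilon$ on $\hat H$ and $f\le h+\epsilon$ on $D\setminus\hat H$.

An *$R$-batch policy* works in rounds $j=1,\dots,R$. In each round it chooses a finite, possibly empty, list of points of $D$, as a measurable function of the earlier measurements and an independent random seed. The sensor visits these points in order from its current position, traveling a distance $L_j$. The policy then receives the values of $f$ at these points, with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. Its *travel* is $L=\sum_jL_j$. Batch sizes are unrestricted and may be chosen adaptively.

**Gaussian processes.** We assume $f\sim\mathcal{GP}(0,k)$, where $k$ is a possibly anisotropic Matérn kernel on $\mathbb R^2$ with smoothness $\nu>4/3$. This includes the usual choices $3/2$ and $5/2$. We use only that $k$ is stationary with a spectral density satisfying

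$$p(\xi)\asymp(1+\|\xi\|^2)^{-\nu-1}.\tag{1}$$

The restriction on $\nu$ ensures that $\nabla f$ almost surely does not vanish on the contour.

**Notation.** Probabilities are over $f$, the noise and the seed. Positive constants $c,C,\epsilon_0$ may depend on $k,h,\sigma$ and the failure probability $\delta$, but not on $\epsilon$, $R$ or the policy. They may change from line to line. We write $E^r$ for the closed $r$-neighborhood of a set $E$. We set $\kappa=\log\log(1/\epsilon)$, $S_0=0$ and $S_j=\nu+\dots+\nu^j$, and define

$$K=K(\epsilon,R)=\max\Big\{0,\ \log_\nu\frac{\log(1/\epsilon)}{\log(2R)}\Big\},\qquad \Lambda=\epsilon^{-1/S_R}.$$

## 3 The Lower Bound

**Theorem 1.** *Let $\nu>4/3$, $h\in\mathbb R$ and $\delta\in(0,1)$. For every $\epsilon\le\epsilon_0$, $R\ge1$ and $R$-batch policy, the following holds with probability at least $1-\delta$. If the output is $\epsilon$-accurate and $|\Gamma|>0$, then*

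$$L\ \ge\ \max\{\,|\Gamma|K-C,\ \ c\Lambda-1\,\}.$$

*This remains true if accuracy is required only on a fixed finite set $D_0\subset D$ with $D\subseteq D_0^{\epsilon}$.*

The last sentence covers the finite pools of Gotovos *et al.* [2013], provided the pool resolves the accuracy $\epsilon$.

The proof, in Appendix B, follows the distance from each contour point to the nearest measurement. It has three steps.

1. At distance $\rho$ from all measurements, the posterior standard deviation is at least $c\rho^\nu$. Hence, among contour points that are still this far away, a route of length $\ell$ comes within $r$ of a set of expected length only $O(r\ell/\rho^\nu)$. Summed over batches, this bound does not depend on $R$. So very little of the contour ever skips a scale in a doubly exponential sequence of distances.
2. An accurate output locates the contour to within $O(\epsilon)$. By the same estimate, nearly all of the contour must have been approached to within a power of $\epsilon$.
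3. Nearly every contour point is therefore passed at close range by at least $K-C$ different batches. A batch of length $L_j$ can pass close to little more than length $L_j$ of the contour, and double counting gives the result.

## 4 The LAPS Algorithm

LAPS discovers the contour one small cell at a time. Within each cell, it moves back and forth along a rapidly narrowing strip of unclassified points.

**Probes.** Let $m=\lfloor\nu\rfloor$ and $\varphi(w)=w^\nu\sqrt{\log(e/w)}$. To *probe* a point $x$ with mesh $w\le1/(2m)$, we measure on an $(m+1)\times(m+1)$ grid in $D$ that has spacing $w$ and a corner at $x$. Each measurement is repeated $\lceil C\epsilon^{-2}\log(1/\epsilon)\rceil$ times and averaged. The probe returns the interpolating polynomial $P$ of degree at most $m$ in each variable. It also returns the finite-difference estimate $g$ of $\nabla f(x)$. The finest mesh $w_*$ is defined by $C_*\varphi(w_*)=\epsilon$, for a large constant $C_*$.

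**Schedule.** Fix $\alpha$ with $1/3<\alpha<\min\{1,\nu-1\}$. Put $\bar R=\min\{R,\epsilon^{-1/\nu}\}$ and

$$w_0=1/\big\lceil\sqrt{\bar R}\,\big\rceil,\qquad w_j=w_0^{(\nu^j+(1+\alpha)^j)/2}.$$

Let $J$ be the first $j\ge1$ with $w_j\le w_*$. Lap $j<J$ uses probes of mesh $v_j=w_j$ at spacing $r_j=2^jw_j$. The last lap uses $v_J=r_J=w_*$.

**Exploration.** Divide $D$ into closed square *cells* of side $w_0$. Two cells are neighbors if they intersect. The *frame* is a grid of lines, including $\partial D$, whose spacing is a small constant (at most $r_0$ of Lemma 2). A *frame cell* is one that meets the frame.

**Algorithm 1** The LAPS algorithm

```
Input: prior k, threshold h, accuracy ε, confidence δ, batch budget R
Output: a label for every point of D
 1: start a depth-first search at a frame cell
 2: for each cell Z, when the search first reaches it, do
 3:    probe the center of Z with mesh w_0, obtaining P, g    (one batch)
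 4:    U ← {x ∈ Z : |P(x) − h| ≤ w_1};  label Z \ U by sign(P − h)
 5:    if U ≠ ∅ then                                        (Z is "active")
 6:       t ← a unit vector orthogonal to g
 7:       for j = 1, …, J do
 8:          cut U into slices of width r_j in the coordinate t·x
 9:          choose one station in each nonempty slice
10:          probe the stations with mesh v_j,
                in increasing order of (−1)^j t·x              (one batch)
11:          on each slice, let P be the polynomial of its station
12:          U' ← {x ∈ U : |P(x) − h| ≤ w_{j+1}} if j < J, else ∅
13:          label U \ U' by sign(P − h);  U ← U'
14:    if Z is active or a frame cell, search its unvisited neighbors
15: give each connected group of unvisited cells the label of a
       visited neighbor
```

The algorithm stops with arbitrary labels if a step is undefined, or if it would exceed $R$ batches or $\epsilon^{-2}$ averaged measurements.

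**Theoretical analysis.** The next theorem shows that the first bound of Theorem 1 is attained.

**Theorem 2.** *Let $\nu>4/3$, $h\in\mathbb R$ and $\delta\in(0,1)$. If $\epsilon\le\epsilon_0$ and $R\ge(\log\log(1/\epsilon))^6$, then with probability at least $1-\delta$, LAPS returns an $\epsilon$-accurate solution within $R$ batches, travels*

$$L\ \le\ |\Gamma|K+C,$$

*and takes at most $T_0=C\big(\epsilon^{-2}\log(1/\epsilon)\big)^{1+1/(2\nu)}$ measurements.*

The proof is in Appendix C. The schedule gives $J\le K+C$ laps. Since $J$ is unbounded, the main task is to show that their excess lengths have a bounded sum. Spacing the probes $2^j$ mesh widths apart makes the detours of lap $j<J$ cost $O(2^{-j})$ over all cells. The price is an extrapolation error that grows exponentially in $j$, which the schedule absorbs.

The short route does not rely on an excessive number of measurements. With the Matérn information gain bound of Vakili *et al.* [2021], the guarantee of Gotovos *et al.* [2013] is $\tilde O(\epsilon^{-2-2/\nu})$ measurements, whereas $T_0=\tilde O(\epsilon^{-2-1/\nu})$.

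## 5 Extensions

### 5.1 Few Batches

When $R$ is small, we cannot spend a batch on each cell. Instead, each batch covers all unclassified points with probes and joins them by a short tour, in the spirit of Singh *et al.* [2006] and Gotovos *et al.* [2013]. Appendix D gives the meshes.

**Theorem 3.** *Let $\nu>4/3$, $h\in\mathbb R$ and $\delta\in(0,1)$. For every $\epsilon\le\epsilon_0$ and $R\ge1$, there is an $R$-batch policy that, with probability at least $1-\delta$, is $\epsilon$-accurate and travels*

$$L\ \le\ C\big(K+\Lambda\,(\log(e\Lambda))^{1/(2\nu)}\big).$$

For a contour of positive length, the three theorems give the following picture.

| Number of batches $R$ | Optimal travel |
|---|---|
| fixed | $\epsilon^{-1/S_R}$, up to a factor $O((\log\frac1\epsilon)^{1/(2\nu)})$ |
| $(\log\frac1\epsilon)^a$, $a>0$ | $\lvert\Gamma\rvert\,(\log_\nu\log\frac1\epsilon-\log_\nu\log\log\frac1\epsilon)+O(1)$ |
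| $\exp((\log\frac1\epsilon)^a)$, $0<a<1$ | $(1-a)\,\lvert\Gamma\rvert\log_\nu\log\frac1\epsilon+O(1)$ |
| $\epsilon^{-a}$, $a>0$ | $O(1)$ |

For $\nu=5/2$, the travel exponents with one, two and three batches are $2/5$, $4/35$ and $8/195$.

### 5.2 Fixed Batch Size

Suppose that all batches have size $B$ and that at most $T$ measurements are allowed. Then Theorem 1 applies with $R=\lceil T/B\rceil$. It also applies to delayed feedback in which the $t$-th location depends only on measurements up to time $t-B$.

Conversely, suppose that $T\ge2T_0$ and $T/B\ge2\kappa^6+2$. Run LAPS with $R=\lfloor T/(2B)\rfloor$, and pad each of its batches to a multiple of $B$ by repeating the last measurement. This adds no travel and uses at most $T_0+RB\le T$ measurements. Changing $R$ by a bounded factor changes $K$ by $O(1)$, so in this range the optimal travel is $|\Gamma|K(\epsilon,T/B)+O(1)$.

## 6 Conclusion

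For planar Matérn priors with $\nu>4/3$, we determined the travel cost of $R$ batches up to an additive constant when $R\ge(\log\log(1/\epsilon))^6$, and its exponent for every fixed $R$. Batching can shorten the route of a particular selection rule, but the best route stays bounded only if it is replanned polynomially often. We have not closed the logarithmic gap for fixed $R$, and our results do not cover rougher priors, analytic kernels or implicit thresholds.

## A Regularity of the Contour

Let $D'=[-\frac12,\frac32]^2$, $D''=[-1,2]^2$ and $\Gamma'=\{x\in D':f(x)=h\}$. We write $\mathcal B(x,r)$ for a closed disc. Throughout, $\epsilon$ is sufficiently small. We often use that the $r$-neighborhood of a curve of length $\ell$ has area at most $C(r\ell+r^2)$.

**Definition 1.** *A function $f$ is $M$-regular if the following hold.*

- (R1) *On $D''$, $\|\nabla f\|\le M$ and $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\alpha$.*
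- (R2) *On $D''$, $\|\nabla f\|\ge1/M$ wherever $|f-h|\le1/M$.*
- (R3) *For all $x\in D$ and $r\in(0,1]$, some polynomial of degree at most $m$ is within $M\varphi(r)$ of $f$ on $D\cap\mathcal B(x,2r)$.*
- (R4) *Either $|\Gamma|=0$ or $|\Gamma|\ge1/M$.*

**Lemma 1.** *The probability that $f$ is $M$-regular tends to one as $M\to\infty$.*

*Proof.* Split the spectral measure into the unit disc and the shells $2^{i-1}<\|\xi\|\le2^i$. This represents $f$ as a sum $\sum_{i\ge0}f_i$ of smooth stationary Gaussian fields. By (1), for each multi-index $\beta$ with $|\beta|\le m+1$, the field $2^{i(\nu-|\beta|)}(\partial^\beta f_i)(2^{-i}x)$ has a spectral measure of mass at most $C$ supported in the unit disc. By the Dudley and Borell–TIS inequalities, its absolute value exceeds $u$ somewhere in a given unit square with probability at most $Ce^{-cu^2}$. A union bound over $9\cdot4^i$ squares and the Borel–Cantelli lemma give an almost surely finite $M'$ with

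$$\sup_{D''}|\partial^\beta f_i|\le M'2^{i(|\beta|-\nu)}\sqrt{i+1}\qquad\text{for all }i\ge0,\ |\beta|\le m+1.$$

Since $1+\alpha<\nu$, summing over $i$ gives (R1) with a finite random constant. For (R3), take the degree-$m$ Taylor polynomial at $x$ of $\sum_{2^i\le1/r}f_i$. Since $m+1>\nu$, its error is at most

$$CM'\Big(r^{m+1}\sum_{2^i\le1/r}2^{i(m+1-\nu)}\sqrt{i+1}+\sum_{2^i>1/r}2^{-i\nu}\sqrt{i+1}\Big)\le CM'\varphi(r).$$

For (R2), we use the covering argument behind Bulinskaya's lemma [Azaïs and Wschebor, 2009]. Suppose that (R1) holds with constant $M$, and that $f=h$ and $\nabla f=0$ at some point of $D''$. Then some point $z$ in a fixed $r$-net of size $O(r^{-2})$ has $|f(z)-h|\le Mr^{1+\alpha}$ and $\|\nabla f(z)\|\le Mr^\alpha$. The vector $(f(z),\nabla f(z))$ has a bounded density that does not depend on $z$. So this event has probability $O(r^{3\alpha-1})$, which tends to zero with $r$. Hence $\max\{|f-h|,\|\nabla f\|\}$ almost surely has a positive minimum on $D''$.

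Finally, $\Pr\{0<|\Gamma|<1/M\}\to0$. □

Fix $M$ so that the event $\mathcal R$ that $f$ is $M$-regular has probability at least $1-\delta/2$.

**Lemma 2.** *There are constants $C,r_0$ such that the following hold on $\mathcal R$.*

(a) *Some curve $G$ of length at most $C$ contains $\Gamma'$, meets $D$, and satisfies $\{x\in D:|f(x)-h|\le u\}\subseteq G^{Cu}$ for all $u>0$.*

(b) *Every Borel set $E$ of diameter at most $r$ has $|\Gamma'\cap E|\le(1+Cr^\alpha)r$.*

(c) *If a component of $\Gamma$ meets a closed square in $D$ of side at most $r_0$, then it meets the boundary of that square.*

*Proof.* Choose $s_0\le1/2$ with $Ms_0^\alpha\le1/(4M)$. Let $x\in D'$ have $|f(x)-h|\le1/M$. Put $\boldsymbol n=\nabla f(x)/\|\nabla f(x)\|$ and let $\boldsymbol t$ be a unit vector orthogonal to it. For $y\in\mathcal B(x,s_0)$,

$$\partial_{\boldsymbol n}f(y)\ge\frac1{2M},\qquad|\partial_{\boldsymbol t}f(y)|\le M\|y-x\|^\alpha\le\frac1{4M}.\tag{2}$$

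If $x\in\Gamma'$, consider the square of side $s_0$ centered at $x$ with axes $\boldsymbol t,\boldsymbol n$. By (2), the level set inside it is a single graph over the $\boldsymbol t$-axis that spans the square. Its slope at $y$ is at most $2M^2\|y-x\|^\alpha$. This proves (c) with $r_0=s_0/4$, and (b) for $r\le s_0/2$.

Boundedly many such graphs cover $\Gamma'$. Join them and a point of $D$ by segments to obtain $G$. In particular $|\Gamma'|\le C$, which gives (b) for larger $r$. If $x\in D$ and $|f(x)-h|\le u\le s_0/(2M)$, then by (2) a move of at most $2Mu$ along $\pm\boldsymbol n$ reaches $\Gamma'$. For larger $u$, (a) holds because $G$ meets $D$. □

## B Proof of Theorem 1

Let $\mathcal F_j$ be generated by the seed and the first $j$ batches. Let $d_j(x)$ be the distance from $x$ to the points measured in these batches, with $d_j=\infty$ if there are none.

**Lemma 3.** *If $\rho\in(0,1]$ and $d_j(x)\ge\rho$, then given $\mathcal F_j$, the value $f(x)$ is Gaussian with standard deviation at least $c\rho^\nu$.*

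*Proof.* The locations $x_i$ depend only on the seed and earlier data, so the usual GP posterior formulas apply. Removing the noise can only decrease the variance. The variance is therefore at least the infimum, over coefficients $a_i$, of $\int|q|^2p$, where $q(\xi)=e^{\mathrm i\xi\cdot x}-\sum_ia_ie^{\mathrm i\xi\cdot x_i}$.

Fix a smooth $\psi$ supported in the open unit disc with $\psi(0)=1$, and put $\psi_\rho=\psi((\cdot-x)/\rho)$. Fourier inversion, Cauchy–Schwarz and (1) give

$$1=\Big|\psi_\rho(x)-\sum_ia_i\psi_\rho(x_i)\Big|^2\le C\int|q|^2p\int\frac{|\hat\psi_\rho|^2}{p}\le C\rho^{-2\nu}\int|q|^2p.\qquad\square$$

**Lemma 4.** *Let $0<2r\le\rho\le1$. If $A\subseteq D'$ is an $\mathcal F_j$-measurable set on which $d_j\ge\rho$, then*

$$\mathbb E\big[\mathbf 1_{\mathcal R}\,|\Gamma'\cap A|\big]\le C\rho^{-\nu}\,\mathbb E\,\mathrm{area}(A^r).$$

*Proof.* On $\mathcal R$, Fubini's theorem, Lemma 2(b) and (R1) give

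$$\pi r^2|\Gamma'\cap A|=\int|\Gamma'\cap A\cap\mathcal B(z,r)|\,dz\le Cr\int_{A^r}\mathbf 1\{|f(z)-h|\le Mr\}\,dz.$$

Every $z\in A^r$ has $d_j(z)\ge\rho/2$. By Lemma 3, the last indicator has expectation at most $Cr\rho^{-\nu}$ given $\mathcal F_j$. □

For a parameter $Q\ge1$, define the scales $\rho_0=1$ and $\rho_i=\rho_{i-1}^\nu/(2^iQ)$. Then $\log(1/\rho_i)=\sum_{l=1}^i\nu^{i-l}(\log Q+l\log2)$. Since $\sum_ll\nu^{-l}<\infty$, there is a constant $C_1\ge2$ with

$$\rho_i^{-\nu}\le(C_1Q)^{S_i}.\tag{3}$$

Let $A_{ij}=\{x\in D: d_{j-1}(x)>\rho_{i-1},\ d_j(x)\le\rho_i\}$. The part of the contour that skips a scale is

$$\Gamma_{\rm skip}=\Gamma\cap\bigcup_{i\ge1}\bigcup_{j=1}^RA_{ij}.$$

**Lemma 5.** *For every $L_0\ge1$, $\ \mathbb E\big[\mathbf 1_{\mathcal R}\mathbf 1\{L\le L_0\}\,|\Gamma_{\rm skip}|\big]\le CL_0/Q$.*

*Proof.* Replace $A_{ij}$ by the empty set when $L_1+\dots+L_j>L_0$. This changes nothing on $\{L\le L_0\}$. The resulting set is $\mathcal F_{j-1}$-measurable, because batch $j$ is chosen before its measurements are seen.

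The set $A_{ij}$ lies within $\rho_i$ of the route of batch $j$, so $\mathrm{area}(A_{ij}^{\rho_i})\le C\rho_i(L_j+\rho_i)$. After the first nonempty batch, each route starts at a measured point. For such a route, any $x\in A_{ij}$ satisfies $2\rho_i\le\rho_{i-1}<d_{j-1}(x)\le\rho_i+L_j$, so $A_{ij}$ is empty unless $L_j>\rho_i$. Consequently,

$$\sum_j\mathrm{area}(A_{ij}^{\rho_i})\le C\rho_iL_0.$$

By Lemma 4, scale $i$ contributes at most $C\rho_{i-1}^{-\nu}\rho_iL_0=CL_0/(2^iQ)$. Now sum over $i$. □

Let $\mathcal A$ be the event that the output is $\epsilon$-accurate on $D_0$. If accuracy is required on all of $D$, choose any finite $D_0\subset D$ with $D\subseteq D_0^\epsilon$.

**Lemma 6.** *For every $\rho\in(0,1]$, $\ \mathbb E\big[\mathbf 1_{\mathcal R\cap\mathcal A}\,|\{x\in\Gamma:d_R(x)>\rho\}|\big]\le C\epsilon\rho^{-\nu}$.*

*Proof.* Since $|\Gamma|\le C$ on $\mathcal R$, we may assume $\rho\ge2\epsilon$. Put $s=(2M(M+2)+1)\epsilon$. Let $V$ consist of the points of $D$ that are within $s$ of $\partial D$, or within $s$ of two points of $D_0$ with different labels. This set is $\mathcal F_R$-measurable.

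Assume $\mathcal R\cap\mathcal A$, and let $x\in\Gamma$ be farther than $s$ from $\partial D$. By (2) and (R1), the points of $D_0$ nearest to $x\pm(s-\epsilon)\boldsymbol n$ satisfy $\pm(f-h)\ge2\epsilon$, so their labels differ. Thus $\Gamma\subseteq V$. Conversely, a point within $s$ of both labels has $|f-h|\le\epsilon+Ms$. By Lemma 2(a), $\mathrm{area}(V^\epsilon)\le C_2\epsilon$ for a constant $C_2$.

Apply Lemma 4 with $r=\epsilon$, taking $A=V\cap\{d_R>\rho\}$ if $\mathrm{area}(V^\epsilon)\le C_2\epsilon$ and $A=\varnothing$ otherwise. □

**Lemma 7.** *On $\mathcal R$, for $\rho\in(0,1]$, the part of $\Gamma$ within $\rho$ of a curve of length $\ell$ has length at most $(1+C\rho^{\alpha/2})\ell+C\sqrt\rho$.*

*Proof.* Cut the curve into at most $\ell/\sqrt\rho+1$ pieces of length at most $\sqrt\rho$. The $\rho$-neighborhood of each piece has diameter at most $\sqrt\rho+2\rho$. Apply Lemma 2(b) to each and sum. □

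**Lemma 8.** *For a small enough $c$, the event $\mathcal R\cap\mathcal A\cap\{|\Gamma|>0,\ L<c\Lambda-1\}$ has probability at most $\delta/4$.*

*Proof.* We may assume $L_0:=c\Lambda\ge1$. Put $Q=aL_0$ with $a\ge1$, and let $\mathcal E=\mathcal R\cap\mathcal A\cap\{L\le L_0\}$. By induction on $j$, every $x\in\Gamma\setminus\Gamma_{\rm skip}$ has $d_j(x)>\rho_j$. Lemmas 5 and 6 and inequality (3) therefore give

$$\mathbb E[\mathbf 1_{\mathcal E}|\Gamma|]\le C/a+C\epsilon(C_1ac\Lambda)^{S_R}=C/a+C(C_1ac)^{S_R}.$$

Choose $a$ large and then $c$ small, so that the right side is at most $\delta/(4M)$ for all $R$. The claim follows from (R4) and Markov's inequality. □

**Lemma 9.** *For a large enough $C$, the event $\mathcal R\cap\mathcal A\cap\{L<|\Gamma|K-C\}$ has probability at most $\delta/4$.*

*Proof.* We have $K\le C\kappa$, and $|\Gamma|K\le C_3\kappa$ on $\mathcal R$ for some $C_3\ge1$. If $R<\sqrt\kappa$, then $\log\Lambda\ge c\,e^\kappa\nu^{-\sqrt\kappa}$. The lower bound of Lemma 8 then exceeds $C_3\kappa$, and the claim follows.

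Let $R\ge\sqrt\kappa$. Put $L_0=C_3R^2$ and $Q=(2R)^{12}$. It suffices to consider $\mathcal E=\mathcal R\cap\mathcal A\cap\{L\le L_0\}$. Let $i_*\ge0$ be the largest integer with $(C_1Q)^{S_{i_*}}\le\epsilon^{-1/2}$. Then $S_{i_*+1}\ge c\log(1/\epsilon)/\log(2R)$, so $i_*\ge K-C$. Define

$$\Gamma_*=\{x\in\Gamma\setminus\Gamma_{\rm skip}:d_R(x)\le\rho_{i_*}\}.$$

By Lemmas 5 and 6 and inequality (3),

$$\mathbb E\big[\mathbf 1_{\mathcal E}|\Gamma\setminus\Gamma_*|\big]\le C(R^{-10}+\sqrt\epsilon)\le C/\kappa.$$

So, after enlarging $C$, we have $|\Gamma\setminus\Gamma_*|\le C/\kappa$ on $\mathcal E$, outside an event of probability $\delta/4$.

For $x\in\Gamma_*$ and $1\le i\le i_*$, let $j_i$ be the first batch with $d_{j_i}(x)\le\rho_i$. These indices strictly increase, since $j_i=j_{i-1}$ would put $x$ in $A_{ij_i}$. Hence $x$ is within $\rho_1$ of the routes of $i_*$ different batches. Integrating over $\Gamma_*$ and applying Lemma 7 to each route gives

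$$i_*|\Gamma_*|\le(1+C\rho_1^{\alpha/2})L+CR\sqrt{\rho_1}\le L+C.$$

The last step uses $\rho_1\le R^{-12}$, $\alpha>1/3$ and $L\le C_3R^2$. Therefore $L\ge(K-C)|\Gamma_*|-C\ge K|\Gamma|-C$. □

Since $\Pr\{\mathcal R\}\ge1-\delta/2$, Lemmas 8 and 9 prove Theorem 1.

## C Proof of Theorem 2

Let $\mathcal N$ be the event that every averaged measurement has error at most $\varphi(w_*)/2=\epsilon/(2C_*)$. There are at most $\epsilon^{-2}$ averages, so a Gaussian tail bound gives $\Pr\{\mathcal N\}\ge1-\delta/4$ for a suitable number of repetitions. We work on $\mathcal R\cap\mathcal N$. All meshes are at least $w_*$, and $\varphi$ is increasing on $(0,1]$.

**Lemma 10.** *Let $b=2m+\nu$. A probe at $x$ with mesh $w\ge w_*$ satisfies $\|g-\nabla f(x)\|\le Cw^\alpha$ and*

$$|P(z)-f(z)|\le C(1+\|z-x\|/w)^b\,\varphi(w)\qquad\text{for all }z\in D,$$

*where $C$ does not depend on $C_*$.*

*Proof.* The first claim follows from (R1) and $\varphi(w)/w\le Cw^\alpha$. For the second, let $r=\max\{mw,\|z-x\|/2\}\le1$, so that $\mathcal B(x,2r)$ contains $z$ and the probe. Let $P_0$ be the polynomial from (R3). Then $P-P_0$ interpolates values of size at most $(M+1)\varphi(r)$. The Lagrange basis polynomials are at most $C(r/w)^{2m}$ in absolute value at $z$. Finally, $\varphi(r)\le(r/w)^\nu\varphi(w)$. □

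**Lemma 11.** *We have $J\le K+C$, $\ Jw_0^\alpha\le C$, $\ w_1\le w_0^{1+\alpha}$, and $r_j\le w_0$ for $1\le j\le J$. Moreover,*

$$C_*2^{bj}\varphi(w_j)\le w_{j+1}\qquad\text{for all }j\ge0.\tag{4}$$

*Proof.* Since $\kappa^6\le\bar R\le\epsilon^{-1/\nu}$, we have $\epsilon\le w_*\le w_0\le\kappa^{-3}$. The bound $w_j\le\bar R^{-\nu^j/4}$ gives $J\le K(\epsilon,\bar R)+C\le K+C\le C\kappa$. Also $w_0^\alpha\le1/\kappa$. Bernoulli's inequality gives $w_j\le w_0^{1+\alpha j}$, which implies the bounds on $w_1$ and $r_j$.

With $\gamma=(\nu-1-\alpha)/2>0$,

$$\frac{\varphi(w_j)}{w_{j+1}}=w_0^{\gamma(1+\alpha)^j}\sqrt{\log(e/w_j)}\le w_0^\gamma\sqrt{\log(e/w_0)}\,\big(w_0^{\gamma\alpha}\sqrt\nu\big)^j.$$

This proves (4), because $w_0\to0$ as $\epsilon\to0$. □

**Lemma 12.** *LAPS visits at most $C/w_0$ cells, including every cell that meets $\Gamma$. All labels assigned in lines 4 and 15 are correct.*

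*Proof.* For large $C_*$, Lemma 10 and (4) give $|P-f|\le w_1$ on each visited cell. So the labels of line 4 are correct, and visited cells that meet $\Gamma$ are active. Each active cell contains a point with $|f-h|\le2w_1$, so it lies in $G^{Cw_0}$. There are thus at most $C/w_0$ active cells. The same bound holds for frame cells, and hence for visited cells.

The frame is connected, so all frame cells are visited. The cells that meet a given component of $\Gamma$ form a connected family, which includes a frame cell by Lemma 2(c). All of them are therefore visited.

It follows that $f-h$ has constant sign on each connected group of unvisited cells. A visited neighbor of the group is not active, so $f-h$ also has constant sign there. The two signs agree because the cells share a point. □

Fix an active cell $Z$. Let $u^-$ and $u^+$ minimize and maximize $\boldsymbol t\cdot x$ over its initial set $U$, and put $\ell_Z=\boldsymbol t\cdot(u^+-u^-)$.

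**Lemma 13.** *The labels assigned in $Z$ are $\epsilon$-accurate. Lap $j$ has at most $Cw_0/r_j$ stations, and the laps in $Z$ have total length at most $J(\ell_Z+Cw_0^{1+\alpha})+Cw_0$.*

*Proof.* By Lemma 10 and (R1), $\|\nabla f-g\|\le Cw_0^\alpha$ on $Z^{w_0}$. By (R2), $\|g\|\ge1/(2M)$. For $z,z'\in Z$, we have $|f(z)-f(z')-g\cdot(z-z')|\le Cw_0^\alpha\|z-z'\|$. Splitting $z-z'$ into its components along $\boldsymbol t$ and $g$ gives

$$\|z-z'\|\le(1+Cw_0^\alpha)\,|\boldsymbol t\cdot(z-z')|+C|f(z)-f(z')|.\tag{5}$$

We claim that $|f-h|\le2w_j$ on $U$ before lap $j$. This holds for $j=1$. If it holds for $j$, then (5) and $w_j\le r_j$ show that every point of a slice is within $Cr_j$ of its station. The constants so far do not depend on $C_*$. For large $C_*$, Lemma 10 therefore gives

$$|P-f|\le C_*(r_j/v_j)^b\varphi(v_j)\quad\text{on }U.$$

For $j<J$, this is at most $w_{j+1}$ by (4). The new labels are then correct and the claim holds for $j+1$. For $j=J$, the bound equals $\epsilon$, so the remaining labels are $\epsilon$-accurate.

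The station count follows from $r_j\le w_0$. To bound the length, let each lap start at one of $u^\pm$ and end at the other, and let each probe start and end at its station. By the triangle inequality, this only lengthens the route. The stations are monotone in $\boldsymbol t\cdot x$, their function values differ by at most $4v_j$, and each probe costs at most $Cv_j$. By (5), lap $j$ has length at most

$$(1+Cw_0^\alpha)\ell_Z+Cw_1+Cw_0v_j/r_j.$$

Now use $\ell_Z\le\sqrt2w_0$, $\ w_1\le w_0^{1+\alpha}$ and $\sum_jv_j/r_j\le2$. □

**Lemma 14.** *Outside a further event of probability at most $\delta/4$, we have $\sum_Z\ell_Z\le|\Gamma|+Cw_0^\alpha$, where the sum is over active cells.*

*Proof.* By (R1), $|f-h|\le Cw_0^{1+\alpha}$ on the segment from $u^-$ to $u^+$. On $Z^{w_0}$, the derivative of $f$ in the direction of $g$ is at least $1/(4M)$. So from each point of the segment, a move of at most $\tau=Cw_0^{1+\alpha}$ parallel to $g$ reaches $\Gamma'$. Projecting onto $\boldsymbol t$ gives $\ell_Z\le|\Gamma'\cap Z^\tau|$.

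Let $W$ be the $\tau$-neighborhood of the union of all cell boundaries. Each point belongs to at most four sets $Z^\tau$. A point outside $W$ belongs to at most one, and only if it lies in $D$. Hence $\sum_Z\ell_Z\le|\Gamma|+4|\Gamma'\cap W|$.

The set $W$ is deterministic. Lemma 4 with $j=0$, $\rho=1$ and $r=\tau$ gives $\mathbb E[\mathbf 1_{\mathcal R}|\Gamma'\cap W|]\le C\tau/w_0\le Cw_0^\alpha$. Markov's inequality finishes the proof. □

The depth-first search, its probes, and the moves to and from the laps cost $Cw_0$ per visited cell, hence $C$ in total. Lemmas 11–14 now give $\epsilon$-accuracy and

$$L\le J(|\Gamma|+Cw_0^\alpha)+C\le|\Gamma|K+C.$$

The number of batches is at most $C(J+1)/w_0\le C\kappa\sqrt{\bar R}\le R$. The number of probes is at most $C/w_0+C\sum_j1/r_j\le C/w_*$. So neither stopping limit is reached. Since $1/w_*\le C(\epsilon^{-2}\log(1/\epsilon))^{1/(2\nu)}$, the number of measurements is at most $T_0$. This proves Theorem 2.

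The theorem also holds when measurements are restricted to a finite pool $D_0$ with $D\subseteq D_0^{\epsilon^2}$. Rounding each location to the pool adds at most $M\epsilon^2\le\varphi(w_*)/2$ to its error, which Lemma 10 tolerates. It adds at most $2$ to the total travel.

## D Proof of Theorem 3

If $R\ge\kappa^6$, Theorem 2 applies. Otherwise $K\ge c\kappa$. In that case, let $R_0$ be the least integer with $S_{R_0}\ge\log(1/\epsilon)$, and replace $R$ by $\min\{R,R_0\}$. After this change $R\le C\kappa$, and $\Lambda$ has grown by a factor of at most $e$. It therefore suffices to achieve

$$L\le C\big(R+\Lambda q^{1/(2\nu)}\big),\qquad q=\log(e\Lambda).$$

Define $\theta$ by $\theta^{\nu-1}=2\sqrt\nu$. For a small constant $\eta\le1/(2m)$, we now use the meshes and tolerances

$$w_j=\eta\,q^{-1/(2\nu)}\theta^{-j}\Lambda^{-S_j/\nu},\qquad e_j=(2\theta)^{-j}\Lambda^{-S_j}.$$

**Lemma 15.** *For small enough $\eta$ and all $j\ge1$, we have $C_*\varphi(w_j)\le e_j$ and $e_{j-1}/w_j\le C2^{-j}\Lambda q^{1/(2\nu)}$. In particular, $w_R\le w_*$.*

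*Proof.* We have $\log(e/w_j)\le C\nu^jq\log(e/\eta)$, with $C$ independent of $\eta$. Since $\theta^{-\nu}\sqrt\nu=1/(2\theta)$, this gives $\varphi(w_j)\le C\varphi(\eta)e_j$. The first claim follows for small $\eta$. The second follows from $S_j/\nu=1+S_{j-1}$. Finally, $C_*\varphi(w_R)\le e_R\le\epsilon$. □

The policy starts with $U=D$. In batch $j$, it tiles the plane by squares of side $v_j=\max\{w_j,w_*\}$ and chooses a station in $U$ from each square that meets $U$. It probes the stations with mesh $v_j$, in the order of a depth-first traversal of their minimum spanning tree. On each square it uses the polynomial $P$ of that square's station.

If $v_j=w_*$, the policy labels $U$ by the sign of $P-h$ and stops. Otherwise it labels and removes the points with $|P-h|>e_j$.

By Lemma 15, the policy stops within $R$ batches. It takes at most $CR/w_*^2\le\epsilon^{-2}$ averaged measurements, so the event $\mathcal N$ of Appendix C again has probability at least $1-\delta/4$.

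**Lemma 16.** *On $\mathcal R\cap\mathcal N$, the output is $\epsilon$-accurate and $L_j\le C(1+e_{j-1}/v_j)$.*

*Proof.* For large $C_*$, Lemma 10 gives $|P-f|\le C_*\varphi(v_j)$ on $U$. This is at most $e_j$ before the last batch and equals $\epsilon$ in the last batch, which proves accuracy.

Before batch $j\ge2$, we have $|f-h|\le2e_{j-1}$ on $U$, so $U\subseteq G^{Ce_{j-1}}$. This inclusion also holds for $j=1$, since $e_0=1$. The squares that meet $G^{Ce_{j-1}}$ form a connected family with at most $C(e_{j-1}+v_j)/v_j^2$ members. Walking around a spanning tree of this family visits all stations within length $C(1+e_{j-1}/v_j)$. The policy's traversal is at most twice as long. The probes add $Cv_j$ per station, and reaching the first station adds at most $\sqrt2$. □

Summing over $j$ and using Lemma 15 gives $L\le C(R+\Lambda q^{1/(2\nu)})$, which proves Theorem 3.
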